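\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\bf Local Misreports and Dictatorship:\\ A Threshold for Gibbard's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voters have unrestricted strict preferences over $m\ge 3$ alternatives, and each reports one ranking, which must lie within $k$ adjacent swaps of her true one. If truth-telling has to be dominant, the Gibbard--Satterthwaite theorem is known to hold already for $k=1$. We keep dominant strategies but drop truth-telling. The designer knows $k$, chooses which reports to accept, and may attach costless messages to them. We prove that if $k\ge m(m+1)/4$, every such mechanism with at least three outcomes has a dictator in Gibbard's sense: a voter who has, for each outcome, a message that forces it. If $k\le m(m+1)/4-1$, this is false. The change at the threshold is large. For $k\le(1/4-\delta)m^2$, with $m$ and then the electorate large enough, a lottery over dominant-strategy mechanisms elects any Condorcet winner that has a given margin with probability close to one. Above the threshold no such lottery guarantees more than $2/3$. For $k=1$, every domain admits a deterministic dominant-strategy mechanism whose outcome is anonymous and Pareto efficient.
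\end{abstract}

\section{Introduction}

The Gibbard--Satterthwaite theorem (Gibbard, 1973; Satterthwaite, 1975) lets a voter tell any lie. A natural response is to ask what happens if she can tell only small ones, and the accepted answer is that nothing changes. On the unrestricted domain, a social choice function (scf) that cannot be manipulated by swapping two consecutive alternatives cannot be manipulated at all (Carroll, 2012; Sato, 2013; see also Caragiannis et al., 2012).

Panda, Pramanik and Saxena (2025) argue that this property, local strategy-proofness, deserves study in its own right, because voters may be literally unable to report a distant preference. They ask how weak the incentive constraints must become before more scfs can be implemented, and they give conditions on a domain under which unanimity and local strategy-proofness leave only dictatorships.

We adopt their premise and their question, and observe that under this premise local strategy-proofness is more than implementation requires. When the feasible reports depend on the true preference, the revelation principle can fail (Green and Laffont, 1986). A voter may have a dominant report that is not her true preference. A neighbour who could have imitated her preference may then be unable to imitate her report. Gibbard's own theorem concerns all mechanisms with dominant strategies, truthful or not. We ask how large the feasible lies must be for that theorem to hold.

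Let there be $m\ge3$ alternatives, and let each voter report one ranking within $k$ adjacent swaps of the truth. Every lie is feasible when $k=m(m-1)/2$. The designer knows $k$, decides which reports to accept, and may ask for additional costless messages. We obtain the following results.

\begin{enumerate}
\item Necessary condition. If $k\le m(m+1)/4-1$, some dominant-strategy mechanism reaches every alternative and has no dictator (Theorem \ref{thm:nec}).

\item Sufficient condition. If $k\ge m(m+1)/4$, every dominant-strategy mechanism with at least three outcomes has a dictator, that is, a voter with a message forcing each outcome (Theorem \ref{thm:suf}). This is the main result. The two conditions settle every $k$ when $m\equiv0,3\pmod4$, and all but one value of $k$ otherwise.

\item Implementation below the threshold. With many alternatives and voters, lotteries over dominant-strategy mechanisms can almost always elect a clear Condorcet winner if $k\le(1/4-\delta)m^2$, and cannot do so above the threshold (Theorem \ref{thm:cond}). If $k\le(m-3)/2$, they can approximate any anonymous rule in a large electorate (Theorem \ref{thm:all}). If $k=1$, deterministic mechanisms achieve anonymity and efficiency on every domain, and for $m\ge16$ they can respect every majority larger than two thirds (Theorem \ref{thm:one}).
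\end{enumerate}

Thus one swap suffices for the truthful version of the theorem, while Gibbard's version needs about half of the largest possible number. Informally, the threshold comes from voters who can send either of two given messages. Such a voter must have a message that is at least as good for her as both. If voters of this kind exist with sufficiently varied preferences, messages can be combined until one of them forces an outcome. The hardest case is a voter whose best alternative is placed last in both reports, with the reports opposed on everything else. Her distances to the two reports add up to $m(m+1)/2-1$, which gives the threshold.

The closest results concern truthful mechanisms. Besides the papers above, Kumar et al.\ (2021) characterize the networks of misreports on which local and global strategy-proofness agree. Hong and Kim (2023) obtain dictatorship from local constraints on restricted domains. Fotakis and Zampetakis (2015) show that symmetric restrictions on lying rarely help truthful implementation. For non-truthful implementation, Auletta et al.\ (2011) show that deciding implementability is NP-complete when the restrictions on lying are arbitrary. We know of no earlier dictatorship threshold for non-truthful mechanisms.

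Section \ref{sec:frame} sets out the model. Section \ref{sec:res} locates the threshold, and Section \ref{sec:below} describes what can be done below it. Section \ref{sec:disc} relates the results to earlier work, and Section \ref{sec:conc} concludes. Proofs are in the Appendix.

\section{The Framework}\label{sec:frame}

There are $m\ge3$ alternatives, forming the set $A$, and $n\ge2$ voters. A preference, or ranking, is a linear order on $A$, and $\mathbb P$ is the set of all rankings. We write $r_j(P)$ for the alternative in position $j$ of $P$. A \emph{swap} exchanges two consecutive alternatives. The distance $d(P,R)$ is the least number of swaps leading from $P$ to $R$. It equals the number of pairs that $P$ and $R$ order differently, and its largest value is
\[
\Delta=m(m-1)/2 .
\]

An scf is a map $f:\mathbb P^n\to A$. It is \emph{unanimous} if it selects any alternative that all voters rank first, and \emph{anonymous} if it is invariant under permutations of the voters. It is \emph{Pareto efficient} if no alternative is ever preferred by all voters to the one selected.

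Fix an integer $k\ge1$, the largest lie that a voter can tell.

\begin{defn}
A \emph{mechanism} consists of finite message sets $M_1,\dots,M_n$, a ranking $\rho(\sigma)\in\mathbb P$ attached to each message $\sigma$, and an outcome function $g:M_1\times\dots\times M_n\to A$. We call $\rho(\sigma)$ the \emph{report} of $\sigma$. The message $\sigma$ is \emph{available} at the preference $P$ if $d(P,\rho(\sigma))\le k$.
\end{defn}

Several messages may carry the same report, and some rankings may be carried by no message.

\begin{defn}
A mechanism is \emph{$k$-straightforward} if each voter $i$ has, at each $P\in\mathbb P$, an available message $s_i(P)$ with the following property. For every $\sigma\in M_i$ available at $P$ and every $\tau\in M_{-i}$, the outcome $g(s_i(P),\tau)$ is at least as good under $P$ as $g(\sigma,\tau)$. The mechanism then \emph{implements} the scf
\[
f(P_1,\dots,P_n)=g(s_1(P_1),\dots,s_n(P_n)),
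\]
and we call $f$ \emph{$k$-implementable}.
\end{defn}

\begin{defn}
A message $\sigma\in M_i$ \emph{forces} $a$ if $g(\sigma,\tau)=a$ for all $\tau\in M_{-i}$. Voter $i$ is a \emph{dictator} of the mechanism if each alternative in the range of $g$ is forced by one of her messages.
\end{defn}

For $k\ge\Delta$ these are Gibbard's (1973) notions of a straightforward game form and of its dictator. A locally strategy-proof scf is the special case in which $k=1$, $M_i=\mathbb P$, and both $\rho$ and $s_i$ are the identity. The next example shows that this special case is restrictive.

\begin{example}\label{ex}
Let $A=\{a,b,c\}$, $n=3$ and $k=1$. Accept only the reports $abc$, $bac$, $bca$ and $cba$, which are single-peaked on the axis $a,b,c$, and select the median of the reported tops. For a voter with one of these four preferences, the truth is dominant (Moulin, 1980). A voter with preference $acb$ can send only $abc$, and a voter with preference $cab$ can send only $cba$. Everyone therefore reports her true top, and the mechanism implements the median of the tops on all of $\mathbb P^3$.

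This scf is anonymous and unanimous, but it is not locally strategy-proof. If the other tops are $b$ and $c$, a voter with preference $acb$ would like to be treated as $cab$. In the mechanism she would have to send $cba$, which is two swaps away. \hfill$\blacksquare$
\end{example}

\section{Results}\label{sec:res}

\subsection{A Necessary Condition}

Gibbard's conclusion fails for lies far larger than those of Example \ref{ex}.

\begin{theorem}\label{thm:nec}
Let $k\le m(m+1)/4-1$. Then some $k$-straightforward mechanism has no dictator and implements an scf with range $A$. If moreover $k<m(m-1)/4$, this scf can be taken to be Pareto efficient, and hence unanimous.
\end{theorem}

In the mechanism for the first statement, voter 1 may either impose any alternative other than a fixed $a$, or pass the decision to voter 2. A voter who ranks $a$ first would have no dominant choice between these options. We attach reports to the options so that no such voter has both.

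\subsection{A Sufficient Condition}

\begin{theorem}\label{thm:suf}
Let $k\ge m(m+1)/4$. Then every $k$-straightforward mechanism whose range contains at least three alternatives has a dictator.
\end{theorem}

The proof does not use the Gibbard--Satterthwaite theorem, which it contains as the case $k=\Delta$. The usual arguments rely on preferences with two prescribed alternatives at the top. Near the threshold, two given messages need not both be available at any such preference.

We first show that the top alternative and one further comparison can always be prescribed (Lemma \ref{L1}). This gives each voter, for each outcome, a message that obtains it whenever she can obtain it at all. We then join two outcomes if the corresponding messages can be combined with these outcomes in the first two places. Whatever reports the designer attaches, the resulting graph has minimum degree two and no three mutually non-adjacent vertices, and the graphs of any two voters share an edge (Lemma \ref{L3}). With two voters, the shared edge produces a message that forces an outcome, and forcing then spreads through the graph. An induction handles more voters.

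The dictator's forcing message need not be available at every preference. It is available often enough to rule out equal treatment of the voters.

\begin{corollary}\label{cor}
Let $k\ge m(m+1)/4$, and let $f$ be a $k$-implementable scf with at least three values. Then there is a voter $i$ such that, for each $a$ in the range of $f$, at least half of the preferences $P_i$ with top $a$ satisfy $f(P_i,P_{-i})=a$ for all $P_{-i}$. In particular, $f$ is not anonymous.
\end{corollary}

\begin{remark}
``At least half'' cannot be replaced by ``all'' for any $k<\Delta$. Let voter 1 choose the outcome if she reports one fixed ranking, and let voter 2 choose it after any other report of voter 1. Then voter 1 obtains her top when that ranking is within her reach, and voter 2 obtains hers otherwise.
\end{remark}

\begin{remark}\label{rem:gap}
If $m\equiv0$ or $3\pmod4$, Gibbard's theorem holds if and only if $k\ge m(m+1)/4$. For eight alternatives, for instance, it needs exactly 18 of the 28 possible swaps. For other $m$, our results leave undecided the single value $k=m(m+1)/4-1/2$.
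\end{remark}

\section{Implementation Below the Threshold}\label{sec:below}

The mechanisms of Theorem \ref{thm:nec} avoid a dictator but are hardly democratic. We now show that, to first order in $m$, the same threshold governs majority rule.

Consider a lottery over $k$-implementable scfs. The mechanism is drawn independently of the preferences and announced before the vote, so each voter has a dominant message after every draw. Call $a$ an \emph{$\varepsilon$-Condorcet winner} if, for each $x\ne a$, more than a fraction $1/2+\varepsilon$ of the voters prefer $a$ to $x$.

\begin{theorem}\label{thm:cond}
\begin{enumerate}
\item[(a)] Let $0<\delta<1/4$ and $0<\varepsilon<1$. Suppose that
\[
k\le(1/4-\delta)m^2,\qquad m\ge\delta^{-2}\ln(4/\varepsilon),\qquad n\ge32\Delta^4\varepsilon^{-2}\ln(2\Delta/\varepsilon).
\]
Then some lottery over $k$-implementable scfs selects the $\varepsilon$-Condorcet winner with probability at least $1-\varepsilon$ at every profile that has one.
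\item[(b)] Let $k\ge m(m+1)/4$ and $n\ge m-1$. For every lottery over $k$-implementable scfs, there is a profile at which some alternative is preferred to each rival by at least a fraction $1-2/(m-1)$ of the voters, but is selected with probability at most $2/3$.
\end{enumerate}
\end{theorem}

In part (a), each voter is asked one random yes-or-no question about her preference. Only reports that answer it by a wide margin are accepted. The questions are chosen so that she can always exaggerate the true answer by enough, and can never do so for the false one. For smaller lies, the same method recovers the whole distribution of preferences.

\begin{theorem}\label{thm:all}
Let $k\le(m-3)/2$ and $\varepsilon>0$, and let $F$ be any map from probability distributions on $\mathbb P$ to $A$. For all sufficiently large $n$, there is a lottery over $k$-implementable scfs with the following property. At every profile, with probability at least $1-\varepsilon$, it selects $F(\nu)$ for some distribution $\nu$ that differs from the distribution of true preferences by at most $\varepsilon$ in each coordinate.
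\end{theorem}

For example, the true plurality winner or Borda winner can be elected with high probability whenever its lead is a fixed fraction of a large electorate.

We end with the case of a single swap, where lotteries and large electorates can be dispensed with. For a domain $\mathbb D\subseteq\mathbb P$, implementability \emph{on $\mathbb D$} is defined as before, with both preferences and reports confined to $\mathbb D$.

\begin{theorem}\label{thm:one}
\begin{enumerate}
\item[(a)] On every nonempty domain, some anonymous and Pareto efficient scf is $1$-implementable.
\item[(b)] Let $m\ge16$. On $\mathbb P$, some anonymous $1$-implementable scf selects any alternative that more than two thirds of the voters rank first. Its mechanism asks each voter for a ranking and nothing else.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:disc}

\subsection{Local--global equivalence}

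Equivalence results say that the constraints between neighbouring preferences imply all the others. They are unaffected by our theorems, but they do not describe what can be implemented when only local lies are feasible. In a non-truthful mechanism, $P$ can imitate $P'$ when $P$ is close to the \emph{report} sent at $P'$. The designer therefore has some control over the network of imitations, and the network need not be symmetric.

The difference is large. A locally strategy-proof scf on $\mathbb P$ is strategy-proof, and hence $\Delta$-implementable. Lotteries over such scfs are therefore subject to Theorem \ref{thm:cond}(b), even though voters can make only one swap. Gibbard (1977) describes all truthful random rules on $\mathbb P$, and Farace (2026) extends that description to isometric domains. Theorem \ref{thm:cond}(a) escapes these limits with lies of nearly $m^2/4$ swaps.

\subsection{Existing dictatorship results and partial verification}

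Hong and Kim (2023) and Panda et al.\ (2025) identify domains on which unanimity and local strategy-proofness imply dictatorship. By Theorem \ref{thm:one}(a), no domain with two or more possible tops has this property once local strategy-proofness is replaced by $1$-implementability. The conjecture of Panda et al.\ concerns truthful rules, and we do not address it.

The proof of Theorem \ref{thm:suf} borrows option sets from Barber\`a and Peleg (1990). It also borrows the idea of spreading decisiveness along a graph of alternatives from Aswal et al.\ (2003) and Panda et al.\ (2025). In those papers the graph is a hypothesis on the domain. Here it depends on the mechanism, differs between voters, and has to be derived from the swap distance.

Reports in our model act as hard evidence in the sense of Green and Laffont (1986) and Bull and Watson (2007). Fotakis et al.\ (2015) obtain positive results by verifying a sample of agents exactly, whereas our designer inspects nobody. The construction in Theorem \ref{thm:one}(b) adapts the parity checks of Hamming (1950).

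Our positive results do rely on the designer knowing $k$, and on each voter sending one of the accepted messages. Theorem \ref{thm:suf} holds although the designer has these powers.

\section{Conclusion}\label{sec:conc}

When voters cannot tell large lies, truth-telling is a substantial restriction on the designer. Without it, Gibbard's theorem on the unrestricted domain requires lies of $m(m+1)/4$ swaps, up to rounding. For large $m$ and large electorates, the possibility of reliably electing clear Condorcet winners by lottery disappears at asymptotically the same point.

Three questions remain open. The first is the boundary value in Remark \ref{rem:gap}. The second is the exact threshold for unanimous scfs, which our theorems place between $m(m-1)/4$ and $\lceil m(m+1)/4\rceil$. The third is the largest $k$ at which a deterministic, anonymous and unanimous scf is implementable.

\section*{References}
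\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Aswal, N., S. Chatterji and A. Sen (2003): ``Dictatorial domains,'' \emph{Economic Theory}, 22, 45--62.
\item Auletta, V., P. Penna, G. Persiano and C. Ventre (2011): ``Alternatives to truthfulness are hard to recognize,'' \emph{Autonomous Agents and Multi-Agent Systems}, 22, 200--216.
\item Barber\`a, S. and B. Peleg (1990): ``Strategy-proof voting schemes with continuous preferences,'' \emph{Social Choice and Welfare}, 7, 31--38.
\item Bull, J. and J. Watson (2007): ``Hard evidence and mechanism design,'' \emph{Games and Economic Behavior}, 58, 75--93.
\item Caragiannis, I., E. Elkind, M. Szegedy and L. Yu (2012): ``Mechanism design: from partial to probabilistic verification,'' \emph{Proceedings of the 13th ACM Conference on Electronic Commerce}.
\item Carroll, G. (2012): ``When are local incentive constraints sufficient?'' \emph{Econometrica}, 80, 661--686.
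\item Farace, G. (2026): ``Rows and columns: Gibbard's theorems on restricted domains,'' arXiv:2612.31716.
\item Fotakis, D., C. Tzamos and E. Zampetakis (2015): ``Who to trust for truthfully maximizing welfare?'' arXiv:1507.02301.
\item Fotakis, D. and E. Zampetakis (2015): ``Truthfulness flooded domains and the power of verification for mechanism design,'' \emph{ACM Transactions on Economics and Computation}, 3.
\item Gibbard, A. (1973): ``Manipulation of voting schemes: a general result,'' \emph{Econometrica}, 41, 587--601.
\item Gibbard, A. (1977): ``Manipulation of schemes that mix voting with chance,'' \emph{Econometrica}, 45, 665--681.
\item Green, J. and J.-J. Laffont (1986): ``Partially verifiable information and mechanism design,'' \emph{Review of Economic Studies}, 53, 447--456.
\item Hamming, R. (1950): ``Error detecting and error correcting codes,'' \emph{Bell System Technical Journal}, 29, 147--160.
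\item Hoeffding, W. (1963): ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.
\item Hong, M. and S. Kim (2023): ``Unanimity and local incentive compatibility in sparsely connected domains,'' \emph{Social Choice and Welfare}, 61.
\item Kumar, U., S. Roy, A. Sen, S. Yadav and H. Zeng (2021): ``Local-global equivalence in voting models: a characterization and applications,'' \emph{Theoretical Economics}, 16, 1195--1220.
\item Moulin, H. (1980): ``On strategy-proofness and single peakedness,'' \emph{Public Choice}, 35, 437--455.
\item Panda, A., A. Pramanik and R. Saxena (2025): ``Local strategy-proofness and dictatorship,'' arXiv:2507.00913.
\item Sato, S. (2013): ``A sufficient condition for the equivalence of strategy-proofness and nonmanipulability by preferences adjacent to the sincere one,'' \emph{Journal of Economic Theory}, 148, 259--278.
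\item Satterthwaite, M. (1975): ``Strategy-proofness and Arrow's conditions,'' \emph{Journal of Economic Theory}, 10, 187--217.
\end{list}

\appendix
\section*{Appendix}

We use two elementary facts. First, if $P\ne R$, then $R$ reverses some consecutive pair of $P$, and swapping that pair lowers the distance to $R$ by one. By moving towards the reverse of $R$, one can likewise raise the distance step by step to $\Delta$. Second, if $P$ and $P^*$ agree on exactly $j$ pairs, then
\begin{equation}\label{eq:pair}
d(P,R)+d(P^*,R)\le\Delta+j\qquad\text{for every }R,
\end{equation}
because those $j$ pairs contribute at most two each and all other pairs contribute one. Note also that $m(m+1)/2=\Delta+m$.

\subsection*{1. The Proof of Theorem \ref{thm:nec}}

\begin{proof}
We have $2k\le\Delta+m-2$. Fix an alternative $a$ and a ranking $R^0$ that places $a$ last. Call $R$ \emph{safe} if no ranking with top $a$ is within distance $k$ of both $R$ and $R^0$.

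We show that every $P$ with $d(P,R^0)>k$ is within distance $k$ of a safe ranking. If $k<m-1$, every ranking is safe. So let $k\ge m-1$, and let $d^-$ be the distance between the restrictions of two rankings to $A\setminus\{a\}$. If $R$ places $a$ last and $P'$ places it first, then
\[
d(P',R)+d(P',R^0)\ge2(m-1)+d^-(R,R^0).
\]
Such an $R$ is therefore safe whenever $d^-(R,R^0)\ge2k-2m+3$.

Let $j\le m-1$ be the number of alternatives below $a$ in $P$, so that $d^-(P,R^0)\ge k+1-j$. Use $j$ swaps to place $a$ last, and up to $k-j$ further swaps to raise $d^-(\cdot,R^0)$. The result $R$ satisfies
\[
d^-(R,R^0)\ge\min\Big\{2k+1-2j,\ \tbinom{m-1}{2}\Big\}\ge2k-2m+3,
\]
where we use $2k\le\Delta+m-2=\binom{m-1}{2}+2m-3$. So $R$ is safe.

Give voter 1 a message ``choose $y$'' with report $R^0$ for each $y\ne a$, and a message ``pass'' with report $R$ for each safe $R$. Every other voter sends any report together with the name of an alternative. The outcome is $y$ after ``choose $y$'', and is the alternative named by voter 2 after a pass.

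For the other voters it is dominant to name their tops. If voter 1 is farther than $k$ from $R^0$, she can pass and can do nothing else. If she is within $k$ of $R^0$ and her top is not $a$, she chooses her top. If she is within $k$ of $R^0$ and her top is $a$, she cannot pass, and she chooses her second alternative. So the mechanism is $k$-straightforward.

Voter 1 cannot force $a$, and no other voter can force anything, so there is no dictator. Since $k<\Delta$, voter 1 passes when her preference is the reverse of $R^0$. The implemented scf therefore has range $A$.

Now let $2k<\Delta$. Allow voters 1 and 2 only the report $R^0$ and the reports at distance more than $2k$ from $R^0$, each together with the name of an alternative. The other voters send any report and are ignored. A voter within $k$ of $R^0$ can report only $R^0$. Any other voter can reach a report of the second kind, and cannot report $R^0$.

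Select the alternative named by voter 1 if both or neither of the two voters report $R^0$, and the one named by voter 2 otherwise. Naming one's top is dominant, so the outcome is always some voter's top and is Pareto efficient. Against any message of one of the two voters, the other has messages leading to every alternative. Hence nobody can force anything.
\end{proof}

\subsection*{2. The Proofs of Theorem \ref{thm:suf} and Corollary \ref{cor}}

Throughout this part, $2k\ge\Delta+m$.

\subsubsection*{2.1 Geometric Lemmas}

\begin{lemma}\label{L1}
For any rankings $R,R'$ and any distinct $a,x,y\in A$, some ranking within distance $k$ of both $R$ and $R'$ has top $a$ and places $x$ above $y$.
\end{lemma}

\begin{proof}
Let $K$ be the set of rankings with top $a$ and with $x$ immediately above $y$. Regard $xy$ as a single item. For $P\in K$, let $P^*\in K$ be obtained by reversing the order of the items below $a$. Then $P$ and $P^*$ agree on exactly $m$ pairs. By \eqref{eq:pair}, $d(P,S)+d(P^*,S)\le2k$ for every $S$.

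We are done if a member of $K$ is within $k$ of both $R$ and $R'$, so suppose there is none. Each of $R,R'$ is within $k$ of $P$ or of $P^*$. Hence one of $P,P^*$ is within $k$ of $R$ only, and the other is within $k$ of $R'$ only. If $P$ is the former, then $d(P^*,R)\ge k+1$, and so $d(P,R)\le k-1$. The same holds for $R'$. Thus $K$ splits into two nonempty classes, one within $k-1$ of $R$ and the other within $k-1$ of $R'$.

Exchanges of consecutive items below $a$ connect $K$, so some exchange leads from the first class to the second. It consists of one or two swaps, which keep $a$ on top and $x$ above $y$. The ranking reached after the first swap is within $k$ of both $R$ and $R'$.
\end{proof}

Fix $B\subseteq A$ with $|B|=q\ge3$. For distinct $u,w\in B$, a ranking \emph{leads with $(u,w)$} if $u$ is its best and $w$ its second-best member of $B$. This prescribes the order of each pair in $B$ that contains $u$ or $w$. Call these pairs \emph{prescribed}.

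Given $R$ and $R'$, assign a weight to each pair in $B$ as follows. The weight is $0$ if $R$ and $R'$ disagree on the pair. It is $+1$ if the pair is prescribed and both rankings order it against the prescription. It is $-1$ in all other cases. Let $E(R,R';u,w)$ be the sum of the weights.

\begin{lemma}\label{L2}
If $E(R,R';u,w)\le q$, then some ranking within distance $k$ of both $R$ and $R'$ leads with $(u,w)$.
\end{lemma}

\begin{proof}
Write $\Sigma(P)=d(P,R)+d(P,R')$. Order $B$ by placing $u$ first, $w$ second, and the rest as in $R$. Each pair in $B$ then contributes one plus its weight to $\Sigma$.

Extend this order to $A$ in two ways: put $A\setminus B$ below $B$ in some order, or put it above $B$ in the reverse order. The two extensions disagree on every pair not contained in $B$, so each such pair contributes one on average. One extension $P$ therefore satisfies
\begin{equation}\label{eq:sum}
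\Sigma(P)\le\Delta+q\le2k-(m-q).
\end{equation}

If $P$ is within $k$ of both rankings, we are done. Otherwise assume that $d(P,R')>k$; what follows is symmetric in $R$ and $R'$. It suffices to reach a ranking that leads with $(u,w)$, is at distance exactly $k$ from $R'$, and has $\Sigma\le2k$.

Repeatedly swap a consecutive pair that is not prescribed and that $R'$ reverses. Each such swap lowers the distance to $R'$ by one and does not raise $\Sigma$. We succeed unless this process stops at a ranking, again called $P$, with $d(P,R')>k$.

Suppose it does. The only consecutive pairs that can be prescribed are $u$ followed by $w$, and $w$ followed by a member of $B$. If $R'$ reversed at most one consecutive pair, then $P$ would consist of two segments each ordered as in $R'$. This would give $d(P,R')\le m^2/4\le k$. Hence both pairs occur, and
\[
P=(T,u,w,L),
\]
where the segments $(T,u)$ and $L$ are each ordered as in $R'$, and $T$ contains no member of $B$. Put $t=|T|$ and $l=|L|$, so that $t+l=m-2$. Then
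\[
d(P,R')\le(t+1)(l+1)+l .
\]
This bound equals $2m-3$ for $t=0$ and $3m-7$ for $t=1$. Both numbers are at most the integer $k$, because
\[
\tfrac{m(m+1)}4-(2m-3)=\tfrac{(m-3)(m-4)}4\ge0,\qquad
\tfrac{m(m+1)}4-(3m-7)=\tfrac{(m-4)(m-7)}4>-1 .
\]
So $t\ge2$. Hence $m-q\ge2$ and $m\ge5$, and \eqref{eq:sum} gives $\Sigma(P)\le2k-2$.

Let $z$ be the last member of $T$. If $R'$ placed $z$ above $w$, then $\{u,w\}$ would be the only reversed pair within $(T,u,w)$. This would give $d(P,R')\le1+(t+2)l\le1+m^2/4\le k$. So $R'$ places $w$ above $z$.

Swap $z$ with $u$. This raises the distance to $R'$ by one and leaves $\Sigma\le2k$. Next move $z$ down past $w$, and past the members of $L$ that $R'$ places above $z$. Each of these swaps lowers the distance to $R'$ by one and does not raise $\Sigma$. Since $z\notin B$, all these rankings lead with $(u,w)$.

At the end, $\{u,z\}$ is the only reversed pair containing $z$. The distance to $R'$ is then at most
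\[
t(l+1)+l+1=(t+1)(l+1)\le m^2/4\le k .
\]
So the distance equals $k$ at some step.
\end{proof}

Given a family of rankings $(R_a)_{a\in B}$, define a graph on $B$ by joining $a$ and $x$ if both $E(R_a,R_x;a,x)$ and $E(R_a,R_x;x,a)$ are at most $q$.

\begin{lemma}\label{L3}
For every family, the following hold.
\begin{enumerate}
\item[(a)] Every vertex has degree at least two.
\item[(b)] Among any three vertices, some two are joined.
\item[(c)] The graph shares an edge with the graph of any other family.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x$ be one of the two best members of $B\setminus\{a\}$ under $R_a$. For either order of $a$ and $x$, the ranking $R_a$ goes against the prescription on at most $q-1$ pairs containing $a$, and on at most one other pair. So at most $q$ weights are positive, and $a$ is joined to $x$.

(b) Consider an odd cycle in the complement of the graph. For each of its edges $\{a,x\}$, choose an order of $a$ and $x$ whose weights sum to at least $q+1$. For a pair $\{y,z\}\subseteq B$, let its \emph{total} be the sum of its weights over the edges of the cycle. As we go once around the cycle, the order of $y$ and $z$ in $R_a$ changes an even number of times. So the pair has nonzero weight on an odd number of edges, and its total is odd.

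Suppose that the cycle is a triangle. A pair disjoint from the triangle is never prescribed, and has negative total. A pair with one member in the triangle is prescribed on only two edges, and has total at most one. Now let $y,z$ both lie in the triangle, with third vertex $c$. The edges $\{y,c\}$ and $\{z,c\}$ prescribe opposite orders for $y$ and $z$, and $R_c$ cannot go against both. So again the total is at most one.

The totals thus add up to at most $3(q-3)+3$. But they add up to at least $3(q+1)$, a contradiction.

(c) Suppose that two such graphs share no edge. By (a), $q\ge5$. By (b), neither the first graph nor its complement contains a triangle. Every graph on six vertices or its complement contains one, so $q=5$. By (a), the two graphs are then complementary five-cycles.

Apply the count in (b) to the five-cycle complementary to the first graph. The totals of the ten pairs add up to at least $30$. Each pair is prescribed on at most four edges, so each total, being odd, is at most three. Hence every total equals three.

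Let $y',y,z,z'$ be consecutive on the cycle. The pair $\{y,z\}$ is prescribed only on the edges $\{y',y\}$, $\{y,z\}$ and $\{z,z'\}$, so it has weight $+1$ on all three. By the first edge, $R_y$ places $z$ above $y$. By the third, $R_z$ places $y$ above $z$. The weight on the second edge is then $0$, a contradiction.
\end{proof}

\subsubsection*{2.2 Combining Messages}

Fix a $k$-straightforward mechanism with range $B$, where $|B|\ge3$. If $\sigma,\sigma'\in M_i$ are both available at $P$, call $s_i(P)$ their \emph{combination at $P$}. Against every $\tau\in M_{-i}$, it is at least as good under $P$ as each of them.

For $a\in B$, let $U_i(a)$ be the set of messages of voter $i$ that yield $a$ against every $\tau$ against which some message of hers does. This set is nonempty. Indeed, take $\sigma$ for which the set $W(\sigma)=\{\tau:g(\sigma,\tau)=a\}$ is largest. By Lemma \ref{L1}, $\sigma$ can be combined with any $\sigma'$ at a ranking with top $a$. The combination yields $a$ on $W(\sigma)\cup W(\sigma')$, so $W(\sigma')\subseteq W(\sigma)$.

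Combining a member of $U_i(a)$ with any message, at a ranking whose best member of $B$ is $a$, gives a member of $U_i(a)$.

Write $U_{-i}(a)=\prod_{j\ne i}U_j(a)$. For $\sigma\in M_i$, write $O(\sigma)=\{g(\sigma,\tau):\tau\in M_{-i}\}$. An outcome $x$ is unchanged when any voter $j$ switches to a message in $U_j(x)$. This has two consequences.
\begin{enumerate}
\item[(F1)] If $\sigma\in U_i(a)$, then $a\in O(\sigma)$. For any $\sigma\in M_i$ and $x\in O(\sigma)$, we have $g(\sigma,\tau)=x$ for all $\tau\in U_{-i}(x)$.
\item[(F2)] If $\sigma\in U_i(a)$ and $x\in O(\sigma)\setminus\{a\}$, then no message of voter $i$ yields $a$ against a member of $U_{-i}(x)$.
\end{enumerate}

\begin{lemma}\label{L4}
Let $c,x\in B$ be distinct, and let $\sigma\in M_i$. If $g(\sigma,\tau)=x$ for all $\tau\in U_{-i}(c)$, then $\sigma$ forces $x$.
\end{lemma}

\begin{proof}
By (F1), $c\notin O(\sigma)$. Suppose that $g(\sigma,\tau)\ne x$ for some $\tau$. Change the messages of the voters $j\ne i$ one at a time, as follows. If the current outcome is $y\ne x$, then also $y\ne c$. By Lemma \ref{L1}, we can replace $\tau_j$ by its combination with a member of $U_j(c)$, at a ranking with top $c$ and with $y$ above $x$. The new message lies in $U_j(c)$, and the new outcome is not $x$.

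We end with a member of $U_{-i}(c)$ at which the outcome is not $x$, a contradiction.
\end{proof}

\begin{lemma}\label{L5}
If $\sigma\in U_i(a)$ and $|O(\sigma)|\le2$, then $\sigma$ forces $a$.
\end{lemma}

\begin{proof}
Otherwise $O(\sigma)=\{a,x\}$ for some $x\ne a$. By Lemma \ref{L4}, $g(\sigma,\cdot)$ takes both values on $U_{-i}(c)$, for every $c\in B\setminus\{a,x\}$.

Fix such a $c$, and take $\tau\in U_{-i}(c)$ with $g(\sigma,\tau)=x$. Since $\sigma\in U_i(a)$, no message yields $a$ against $\tau$. By (F1), a member of $U_i(c)$ yields $c$ against $\tau$. Combine that member with $\sigma$ at a ranking with top $a$ and with $c$ above $x$. We obtain $\sigma'\in U_i(a)$ such that $y=g(\sigma',\tau)$ is neither $a$ nor $x$.

By (F2) applied to $\sigma'$, the function $g(\sigma,\cdot)$ does not take the value $a$ on $U_{-i}(y)$. This contradicts the first paragraph.
\end{proof}

\subsubsection*{2.3 The Proof of Theorem \ref{thm:suf}}

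\begin{proof}
We use induction on $n$.

\medskip\noindent\emph{Two voters.} For each voter $i$ and each $a\in B$, fix a member of $U_i(a)$. Let $\Gamma_i$ be the graph of Lemma \ref{L3} for the reports of these messages.

Let $\{a,x\}$ be an edge of $\Gamma_i$. By Lemma \ref{L2}, the messages fixed for $a$ and $x$ can be combined at a ranking that leads with $(a,x)$. Call the combination $\sigma_i^{ax}$. It lies in $U_i(a)$, and it yields $a$ or $x$ whenever some message of voter $i$ yields $x$. The message $\sigma_i^{xa}$ is defined in the same way. Let $X_i$ be the set of alternatives that voter $i$ can force.

\begin{claim}\label{C1}
$X_i$ is a union of components of $\Gamma_i$.
\end{claim}

Indeed, if $\{a,x\}$ is an edge and $x\in X_i$, then $O(\sigma_i^{ax})\subseteq\{a,x\}$. By Lemma \ref{L5}, $a\in X_i$.

\begin{claim}\label{C2}
If $\{a,x\}$ is an edge of both graphs, then $a\in X_1$ or $x\in X_2$.
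\end{claim}

Put $\sigma=\sigma_1^{ax}$ and $\tau=\sigma_2^{xa}$. By (F1), voter 1 can obtain $x$ against every member of $U_2(x)$. So $g(\sigma,\cdot)$ takes values in $\{a,x\}$ on $U_2(x)$, a set that contains $\tau$. If $g(\sigma,\tau)=a$, then $x\notin O(\sigma)$ by (F1). In that case $g(\sigma,\cdot)=a$ on all of $U_2(x)$, and $\sigma$ forces $a$ by Lemma \ref{L4}. If $g(\sigma,\tau)=x$, the symmetric argument shows that $\tau$ forces $x$. This proves the claim.

By Lemma \ref{L3}(c) and Claim \ref{C2}, one of the sets $X_i$ is nonempty, say $X_1$. By Claim \ref{C1} and Lemma \ref{L3}(a), $|X_1|\ge3$. Two voters cannot force different outcomes, so $X_2$ is empty.

Suppose that $Y=B\setminus X_1$ is nonempty. It is also a union of components of $\Gamma_1$, so $|Y|\ge3$. By Lemma \ref{L3}(b), some $a,x\in Y$ are joined in $\Gamma_2$. Neither is joined in $\Gamma_1$ to a member of $X_1$. By Lemma \ref{L3}(b) again, they are joined to each other in $\Gamma_1$. This contradicts Claim \ref{C2}. Hence $X_1=B$, and voter 1 is a dictator.

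\medskip\noindent\emph{More voters.} Let $n\ge3$. Fixing one voter's message leaves a $k$-straightforward mechanism for the others, which we call a \emph{reduced} mechanism. By the induction hypothesis, it has a dictator if it has at least three outcomes.

If $|O(\sigma)|\le2$ for all $\sigma\in M_1$, voter 1 is a dictator by Lemma \ref{L5}. So assume that some reduced mechanism has at least three outcomes.

An \emph{option set} is a set $\{g(\sigma,\tau):\sigma\in M_j\}$, for a voter $j$ and some $\tau\in M_{-j}$. The range of a reduced mechanism with a dictator is an option set of that dictator. Let $Z$ be an option set of maximum size. Then $|Z|\ge3$, and any reduced mechanism whose range contains $Z$ has range exactly $Z$.

Say that $Z$ is the option set of voter $j$ at $\tau$, and fix the message $\tau_h$ of a voter $h\ne j$. The reduced mechanism has range $Z$ and a dictator $i$. Take a voter $\ell\notin\{h,i\}$. Whatever $\ell$ sends, $h$ and $i$ can together obtain every member of $Z$. So every message of $\ell$ leaves a reduced mechanism with range $Z$ and with a dictator. In particular, $Z=B$.

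Fix $a\in B$ and $\tau^*\in U_\ell(a)$, and let $i^*$ be a dictator after $\tau^*$. Let $i'$ be a dictator after an arbitrary message of $\ell$. Voter $i'$ forces $a$ after that message, and hence also after $\tau^*$. But after $\tau^*$ voter $i^*$ can force a different outcome, so $i'=i^*$.

Thus $i^*$ is a dictator after every message of $\ell$. She can therefore obtain any $x\in B$ against any messages of the others, and the members of $U_{i^*}(x)$ force $x$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $i$ be a dictator of a mechanism implementing $f$, and let $\sigma\in M_i$ force $a$. Pair each ranking with top $a$ with the one obtained by reversing the order below $a$. The two agree on $m-1$ pairs. By \eqref{eq:pair}, $\sigma$ is available at one of them, and there the dominant message also forces $a$. If $f$ were anonymous, a second voter would have the same power, and the two could secure different outcomes at one profile.
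\end{proof}

\subsection*{3. The Proofs of Theorems \ref{thm:cond} and \ref{thm:all}}

Call $S\subseteq\mathbb P$ \emph{verifiable} if there is a set of reports, each labelled yes or no, with two properties. At every $P$, one of these reports is available. Every report available at $P$ is labelled yes if $P\in S$, and no otherwise.

Suppose that each voter is asked about one verifiable set, and that the outcome depends only on the answers. Then every available message is dominant and every answer is true. So any function of the true answers is $k$-implementable.

\begin{lemma}\label{L6}
Let $\psi:\mathbb P\to\{0,\dots,L\}$ and $h:\mathbb P\to\{0,1\}$ satisfy the following.
\begin{enumerate}
\item[(i)] A swap changes $\psi$ by at most one, and never changes both $\psi$ and $h$.
\item[(ii)] Some swap lowers $\psi$ wherever $\psi>0$, and some swap raises it wherever $\psi<L$.
\end{enumerate}
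Let $\theta$ be an integer with $k+1\le\theta\le L-k-1$. Then one randomly chosen verifiable question yields a random variable in $[-2,2]$ whose mean is $h(P)\mathbf 1[\psi(P)=\theta]$, for every true preference $P$.
\end{lemma}

\begin{proof}
We show that $S=\{\psi+h\le\theta\}$ is verifiable. Label a report yes if $\psi+h\le\theta-k$, and no if $\psi+h\ge\theta+k+1$. By (i), no wrongly labelled report is available.

From $P\in S$, lower $\psi$ by $k$ swaps, or until it reaches $0$. Then $\psi+h\le\max\{\theta-k,1\}=\theta-k$. From $P\notin S$, raise $\psi$ in the same way. Then $\psi+h\ge\min\{\theta+k+1,L\}=\theta+k+1$. So $S$ is verifiable. Taking $h=0$, so is $\{\psi\le\theta\}$.

Toss a fair coin. On heads, ask about $\{\psi\le\theta\}$ and record $2$ for yes. On tails, ask about $S$ and record $-2$ for yes. Record $0$ for no. The mean is
\[
\mathbf 1[\psi\le\theta]-\mathbf 1[\psi+h\le\theta]=h\,\mathbf 1[\psi=\theta].\qedhere
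\]
\end{proof}

We use Hoeffding's (1963) inequality: a sum of independent variables, lying in intervals of lengths $c_j$, deviates from its mean by at least $\lambda$ with probability at most $2\exp(-2\lambda^2/\sum_jc_j^2)$.

\begin{proof}[Proof of Theorem \ref{thm:cond}]
(a) Fix distinct $a,b$, and draw an order $W$ of the other alternatives uniformly at random. Let $\psi(P)$ be the number of pairs, other than $\{a,b\}$, on which $P$ disagrees with the ranking $(a,b,W)$. Let $h(P)=1$ if $P$ places $a$ above $b$, and $h(P)=0$ otherwise.

Lemma \ref{L6} applies with $L=\Delta-1$. Condition (i) is clear. For (ii), suppose that $h(P)=1$. A step towards $(a,b,W)$ lowers $\psi$, and a step towards the reverse of $(b,a,W)$ raises it. The case $h(P)=0$ is symmetric.

Let $I=\{k+1,\dots,\Delta-k-2\}$. For fixed $P$, write $\psi(P)=u+Y$, where $u\in[0,2(m-2)]$ counts the pairs containing $a$ or $b$. The variable $Y$ is the number of inversions of a uniform permutation of $m-2$ items. It is therefore distributed as a sum of independent variables, uniform on $\{0,\dots,j\}$ for $j=1,\dots,m-3$. Its mean is $(\Delta-1)/2-(m-2)$.

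If $\psi(P)\notin I$, then $Y$ deviates from its mean by at least
\[
\lambda=\frac{\Delta-1}2-k-(m-2)\ge\delta m^2-\frac{5m}4\ge\frac{\delta m^2}2 ,
\]
where we use $\delta m\ge4\ln4>5$. By Hoeffding's inequality,
\[
\Pr[\psi(P)\notin I]\le2e^{-6\lambda^2/m^3}\le2e^{-\delta^2m}\le\varepsilon/2 .
\]

Draw $\theta$ uniformly from $I$, and multiply the variable of Lemma \ref{L6} by $|I|$. The result lies in $[-2\Delta,2\Delta]$. Its mean is $h(P)\Pr[\psi(P)\in I]$, which is within $\varepsilon/2$ of $h(P)$.

Now fix an orientation of each of the $\Delta$ pairs. Independently for each voter, draw a pair uniformly and carry out the procedure above. Record $\Delta$ times the result for that pair, and zero for the other pairs.

For each pair $(a,b)$, average the records over the voters. The mean of this average is within $\varepsilon/2$ of the fraction of voters who prefer $a$ to $b$. The records lie in $[-2\Delta^2,2\Delta^2]$. So the probability that some average is at least $\varepsilon/2$ from its mean is at most
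\[
2\Delta\exp\big(-n\varepsilon^2/(32\Delta^4)\big)\le\varepsilon .
\]
Select the alternative that wins all its contests according to these averages, or a fixed alternative if there is none. When all averages are within $\varepsilon$ of the true fractions, this is the $\varepsilon$-Condorcet winner.

(b) Take a profile in which everybody ranks $a$ second, and each other alternative is ranked first by at most $\lceil n/(m-1)\rceil\le2n/(m-1)$ voters. Then $a$ has the stated majorities. Relabel the alternatives by a uniformly random permutation $\pi$.

Let $f$ be $k$-implementable, with $q$ values. It fails to select $\pi(a)$ whenever $\pi(a)$ is outside its range, which has probability $1-q/m$. For $q\le2$ this is at least $1/3$.

For $q\ge3$, consider the voter given by Corollary \ref{cor}. Her preference is uniformly distributed. So with probability at least $q/(2m)$ the outcome is her top, which is not $\pi(a)$. Since $\max\{1-q/m,\ q/(2m)\}\ge1/3$, every $f$ fails with probability at least $1/3$.

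The same bound holds for any lottery over such $f$. Hence, for some fixed $\pi$, the lottery selects $\pi(a)$ with probability at most $2/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Fix $P^0\in\mathbb P$ and let $y=r_{k+2}(P^0)$. Let $\psi(P)$ be the number of alternatives that $P$ places above $y$. Let $h(P)=1$ if $P$ and $P^0$ agree on $A\setminus\{y\}$, and $h(P)=0$ otherwise. Since $m\ge2k+3$, Lemma \ref{L6} applies with $L=m-1$ and $\theta=k+1$. It gives a variable with mean $\mathbf 1[P=P^0]$.

Independently for each voter, draw $P^0$ uniformly. Record $m!$ times this variable in coordinate $P^0$, and zero in the other coordinates. The average $\hat\mu$ of these vectors has as its mean the distribution $\mu$ of true preferences.

By Hoeffding's inequality, for large $n$ and at every profile, $\|\hat\mu-\mu\|_\infty\le\varepsilon/2$ with probability at least $1-\varepsilon$. Select $F(\nu)$, where $\nu$ is a distribution nearest to $\hat\mu$ in this norm. On that event, $\|\nu-\mu\|_\infty\le\varepsilon$.
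\end{proof}

\subsection*{4. The Proof of Theorem \ref{thm:one}}

\begin{proof}
(a) Fix a strict priority order on the domain. A message is a report $R$ together with a vote for $r_1(R)$ or $r_2(R)$. Let $R^*$ be the submitted report of highest priority. The voters who reported $R^*$ decide between $r_1(R^*)$ and $r_2(R^*)$ by majority, with ties going to $r_1(R^*)$.

Let each voter send her available report $R$ of highest priority and vote for her true top. This is possible because her top is one of the first two alternatives of $R$. To see that it is dominant, let $R'$ be the report of highest priority among the other voters. If $R'$ has higher priority than $R$, she cannot affect the outcome. If it has lower priority, she obtains her top. If $R'=R$, the outcome is $r_1(R)$ or $r_2(R)$ whatever she does, and voting for her top is best.

The implemented scf is anonymous. It always selects some voter's top, so it is Pareto efficient.

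(b) Identify $A$ with $\{1,\dots,m\}$. Let $e_1,e_2,e_3$ be a basis of $\mathbb F_2^3$, and list the nonzero vectors other than $e_1$ as
\[
(c_1,\dots,c_6)=(e_2,\ e_3,\ e_2+e_3,\ e_1+e_2,\ e_1+e_3,\ e_1+e_2+e_3).
\]
For a ranking $P=(x_1,\dots,x_m)$, listed from best to worst, put
\begin{align*}
\chi(P)={}&\mathbf 1[x_2<x_3]\,e_1+\mathbf 1[x_1>\max(x_2,x_3)]\,e_2+\mathbf 1[x_4>\max(x_2,x_3)]\,e_3\\
&+\sum_{j=1}^6\mathbf 1[x_{2j+3}<x_{2j+4}]\,c_j .
\end{align*}
Swapping positions 2 and 3 adds $e_1$ to $\chi$. Swapping positions $2j+3$ and $2j+4$ adds $c_j$. No other swap adds exactly $e_1$, for the following reasons.
\begin{itemize}
\item A swap of positions 1 and 2 affects only the first three indicators. If it changes the first, then $x_3$ lies numerically between $x_1$ and $x_2$, so it also changes the second.
\item A swap of positions 3 and 4 affects only the first three indicators. In the same way, if it changes the first, it also changes the third.
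\item A swap of positions 4 and 5 adds a vector in the span of $e_2$ and $e_3$.
\item Any remaining swap adds $0$, some $c_j$, or some $c_j+c_{j+1}$. None of these equals $e_1$.
\end{itemize}

Accept exactly the rankings with $\chi=0$. If $\chi(P)=e_1$, the only available report swaps positions 2 and 3. If $\chi(P)\ne e_1$, that swap is not accepted, but $P$ itself or one of the swaps adding a $c_j$ is. In both cases, some available report has the voter's true top first. Moreover, all her available reports have the same unordered pair in the first two places. Call this her \emph{pair}.

The two finalists are the alternatives that belong to the most voters' pairs. A voter whose pair contains exactly one finalist supports it. A voter whose pair contains both supports the one she reports first. The finalist with more support wins, and all ties are broken by a fixed order.

No voter can affect who the finalists are. She can affect their support only if both are in her pair, and then one of them is her top. So any available report with her true top first is dominant. The implemented scf is anonymous.

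Suppose that more than $2n/3$ voters rank $a$ first. Then $a$ lies in more than $2n/3$ pairs. At most two alternatives can do so, so $a$ is a finalist. It has the support of those voters, and it wins.
\end{proof}

\end{document}
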